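\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\makeatletter
\renewcommand{\paragraph}{\@startsection{paragraph}{4}{\z@}{0.9ex plus
0.3ex minus .2ex}{-0.8em}{\normalsize\itshape}}
\makeatother

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{When Higher Variance Means Lower Distortion:\\
The Error Profile of Optimal Gaussian $k$-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reverse water-filling and Zador-Gersho theory say that an optimal quantizer divides its error equally among the active coordinates of a Gaussian. Liberty, Padaki and Ingber observed that $k$-means does not: stronger coordinates end up with \emph{smaller} error. They built this inversion into a fitted model. We determine how exact $k$-means divides its error on $n$ copies of any segment whose coordinates are all active. We prove
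(i) an explicit formula, with no fitted parameter, for each coordinate's distortion under every optimal codebook, through the order $1/n$ at which the distortions separate;
(ii) that the inversion holds for large $n$ whenever every coordinate receives at least $\frac12\log_2 3\approx0.79$ bits; and
(iii) that it can fail beyond a phase transition, at which the optimal centers collapse onto an ellipsoid.
The proof shows that an optimal codebook agrees with a Poisson codebook in its cost and in the relevant derivatives of its cost.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Product Quantization (PQ)~\citep{jegou} cuts a vector into segments and codes each one by $k$-means. For Gaussian data, \citet{lpi} proved that the best rotation before cutting is the SVD. The design of PQ thus rests on one object, the optimal $k$-means quantizer of a Gaussian with diagonal covariance. Its per-coordinate distortions are the derivatives of its cost in the log-variances. They measure what each coordinate adds to the cost of a segment.

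Classical theory makes these distortions equal on the active coordinates. This is so in reverse water-filling~\citep{berger} and in high-rate theory~\citep{zador,gersho}, and the error of an optimal lattice quantizer is exactly white~\citep{zf}. The experiments of \citet{lpi} show something else. Distortion \emph{decreases} with variance, an effect we call the \emph{inversion}. Their Extended Zador (EZ) model reproduces it, as a consequence of a convexity condition imposed on a fitted function. This leaves open whether optimal $k$-means has the inversion at all, how large it is, and whether it has exceptions.

Refinements of Shannon's theory concern the total error. They include the $\frac{\ln n}{2n}$ rate redundancy under average distortion~\citep{zyw,yz}, the dispersion under excess distortion~\citep{kv}, and sharp leading terms for Gaussian processes~\citep{lp}. We know of no result that resolves the individual distortions at the order where they differ. Nor can they be read off the total. Even if the total cost is known to within $o(1)$, concavity in the variances fixes each distortion only to within $o(n^{-1/2})$. The inversion has size $1/n$.

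In this paper we compute that $1/n$ term for every optimal codebook, and use it to prove the inversion and to exhibit an exception (Section~\ref{sec:results}). The proof starts from an inequality for rare Gaussian half-spaces (Section~\ref{sec:half}). It implies that no codebook is better, by more than about $1/n$, than a Poisson codebook whose centers have the same norms (Section~\ref{sec:poisson}). This precision just fails to determine the derivatives. We close the gap with two further consequences of optimality: centers are centroids, and relocating centers cannot help (Section~\ref{sec:profile}).

\subsection{Problem Definition and Setup}
\label{sec:setup}

Fix a segment with variances $\sigma_1^2,\dots,\sigma_p^2$ and a budget of $C>0$ bits. Set
\[
\theta=\Big(\prod_j\sigma_j^2\Big)^{1/p}2^{-2C/p},\qquad t_j=\theta/\sigma_j^2,\qquad s_j=1-t_j .
\]
We assume $t_j<1$ for all $j$. Then $\theta$ is the water level, and reverse water-filling gives coordinate $j$ a positive number $b_j=\frac12\log_2(1/t_j)$ of bits. A bar denotes an average over $j$, as in $\bar t=\frac1p\sum_jt_j$.

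\paragraph{Exact $k$-means objective:} As in the high-dimensional limit of \citet[Appendix B]{lpi}, take $n$ independent copies of the segment and $nC$ bits. Thus $d=pn$, $k=\lfloor2^{nC}\rfloor$, and $X=(X_1,\dots,X_p)\sim\mathcal N(0,\Sigma)$ has independent blocks $X_j\sim\mathcal N(0,\sigma_j^2I_n)$. Let $\mathcal C\subset\R^d$ be \emph{any} set of $k$ centers minimizing $\E\min_{c\in\mathcal C}|X-c|^2$, and let $Y$ be the center nearest to $X$. The distortion of coordinate $j$, averaged over its copies, and the per-coordinate cost are
\[
D_j=\tfrac1n\,\E|X_j-Y_j|^2,\qquad e^2=\bar D .
\]
Optimal codebooks exist and satisfy the centroid condition $\E[X\mid Y]=Y$~\citep{gl}. We describe the block norms of a center $c$ by the vector $v(c)$ defined by
\[
|c_j|^2=n(\sigma_j^2-\theta)\exp\big(v_j(c)\sqrt{2/n}\big).
\]

\paragraph{Asymptotic notation:} The segment and $C$ are fixed and $n\to\infty$. The symbol $\Ot$ hides powers of $\ell=\ln n$ and constants depending on the segment and $C$. A quantity is \emph{negligible}, written $\negl$, if it is $O(n^{-a})$ for every $a$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We write $\phi_\Omega$ for the density of $\mathcal N(0,\Omega)$, $\phi$ for the standard normal density, $\Phi$ for the normal distribution function, $\bar\Phi=1-\Phi$, and $\gamma$ for Euler's constant.

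\section{The Distortion Profile of Optimal $k$-Means}
\label{sec:results}

The answer is governed by one function of $t$. Let $S=\diag(s)$ and define the $p\times p$ matrices
\[
B=I-\frac{t\one^\top}p,\qquad V=I-S^2-\frac{tt^\top}p,\qquad \Omega=B^{-1}VB^{-\top},\qquad M=B^{-1}S .
\]
Here $\det B=1-\bar t>0$, and $V\succeq\diag(2s_jt_j)\succ0$ by Cauchy-Schwarz. With $\omega$ the largest eigenvalue of $\Omega$, put
\begin{equation}
\label{eq:Gamma}
\Gamma(t)=\ln(1-\bar t)+\kappa(\omega),\qquad
\kappa(\omega)=\begin{cases}0&\omega\le1,\\ \frac12\big(\ln\omega+\frac1\omega-1\big)&\omega>1,\end{cases}
\qquad A_j=-t_j\frac{\partial\Gamma}{\partial t_j}.
\end{equation}
For $\beta_j=t_j/s_j$, direct multiplication gives
\[
B(I-\Omega)B^\top=S\Big(I-\frac{\beta\one^\top+\one\beta^\top}p\Big)S .
\]
The matrix in parentheses on the right has the eigenvalue $1-\bar\beta-(\overline{\beta^2})^{1/2}$, and its other eigenvalues are at least $1$. Hence at most one eigenvalue of $\Omega$ is $\ge1$. It follows that $\Gamma$ has a locally Lipschitz gradient, and that
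\begin{equation}
\label{eq:phase}
\omega\le1\quad\Longleftrightarrow\quad\bar\beta+\big(\overline{\beta^2}\big)^{1/2}\le1 .
\end{equation}

\begin{theorem}[Distortion Profile]
\label{thm:main}
Every optimal codebook satisfies, for all $j$,
\[
D_j\;=\;e^2+\frac{2\theta}n\,\big(A_j-\bar A\big)+\Ot(n^{-9/8}).
\]
\end{theorem}

The proof occupies Sections~\ref{sec:half}--\ref{sec:profile}. On the way we obtain the value of $e^2$ and the meaning of the threshold $\omega=1$.

\begin{proposition}[Total Cost and Shape of the Codebook]
\label{prop:cost}
We have
\begin{equation}
\label{eq:cost}
e^2=\theta\Big(1+\frac{\ln(\pi d)+1-2\gamma+2\Gamma(t)}d\Big)+\Ot(n^{-3/2}).
\end{equation}
The empirical law of $Mv(c)$ over an optimal codebook converges weakly to $\mathcal N(0,(I-\Omega)_+)$.
\end{proposition}

When $\omega\ge1$ this law is degenerate, so at the scale of $v$ the centers lie on an ellipsoid. For an isotropic segment $\omega=2t_1/s_1$, and the collapse occurs at $\frac12\log_23$ bits per coordinate.

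\subsection{When the Inversion Holds}

\begin{theorem}[Inversion and Its Limits]
\label{thm:inv}
(i) Suppose that \eqref{eq:phase} holds, as it does when $b_j\ge\frac12\log_23$ for all $j$. Then
\[
D_j=e^2+\frac{2\theta}d\cdot\frac{t_j-\bar t}{1-\bar t}+\Ot(n^{-9/8}).
\]
For all large $n$, every optimal codebook therefore has $D_i<D_j$ whenever $\sigma_i^2>\sigma_j^2$.

(ii) There is a segment with all coordinates active and $\sigma_1^2>\sigma_p^2$ such that, for all large $n$, every optimal codebook has $D_1>D_p$.
\end{theorem}

\begin{proof}
(i) The condition on $b_j$ says $\beta_j\le\frac12$, which implies \eqref{eq:phase}. Since $\kappa'=0$ on $(0,1]$, we have $A_j=t_j/(p(1-\bar t))$. Apply Theorem~\ref{thm:main}.

(ii) For $y\in\R^p$ let $m=\overline{ty}$ and $Z=\overline{(y-m)^2}$. Then $\omega=\max_y\big(\overline{(1-s^2)y^2}-m^2\big)/Z$. At a maximizer put $\mu=\omega(\bar y-m)-m$. For $\omega>1$, differentiating the quotient in $y_j$ and in $t_j$ gives
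\[
y_j=\frac{\omega m+\mu t_j}{\omega-1+s_j^2},\qquad
pA_j=t_j\Big(\frac1{1-\bar t}-\frac{\omega-1}{\omega^2Z}\,y_j(s_jy_j+\mu)\Big).
\]
Take $t_1=\dots=t_{p-1}=0.34$ and $t_p=0.9$, normalize $\overline{y^2}=1$ with $y_1\ge0$, and let $p\to\infty$. The eigenvalue $\omega$ stays bounded, and the test vector $\one$ gives $\liminf\omega\ge34/33$. By the first formula, $y_1=\dots=y_{p-1}$ and $y_p$ stays bounded. Hence $y_1\to1$, $\omega\to34/33$, $m,\mu\to0.34$ and $Z\to0.66^2$. The limits of $y_p$, $pA_1$ and $pA_p$ are then approximately $16.28$, $0.49$ and $-0.53$. Fix a large $p$ and apply Theorem~\ref{thm:main}.
\end{proof}

In the EZ model a stronger active coordinate never has larger distortion \citep[Appendix B, property (v)]{lpi}. Part (i) confirms this prediction for exact $k$-means, and part (ii) shows that it is not a general law. Formula~\eqref{eq:cost} also explains why Zador-Gersho, calibrated on isotropic data, overestimates the cost of skewed segments. In the regime \eqref{eq:phase}, skew at a fixed determinant increases $\bar t$ and so lowers $\Gamma$.

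\subsection{Comparison with Measured Costs}

Table~\ref{tab} is a sanity check of $\Gamma$ on both sides of the phase transition. It uses the isotropic $k=256$ costs of \citet[Appendix A]{lpi}, read from their spline. It is not used in any proof.

\begin{table}[h]
\caption{Per-coordinate cost of $256$-means on $\mathcal N(0,I_d)$.}
\label{tab}
\centering\footnotesize
\begin{tabular}{@{}lccccc@{}}
\toprule
$d$&4&8&16&32&64\\
\midrule
Reverse water-filling&0.0625&0.2500&0.5000&0.7071&0.8409\\
Main term of \eqref{eq:cost}&0.0976&0.3279&0.5803&0.7686&0.8793\\
Measured&0.0966&0.3213&0.5785&0.7682&0.8791\\
\bottomrule
\end{tabular}
\end{table}

\section{Rare Half-Spaces Cover No Better than Independent Ones}
\label{sec:half}

Many independent rare events of total probability $\lambda$ all fail with probability about $e^{-\lambda}$. We show that rare Gaussian half-spaces leave at least this much uncovered, however they are arranged. Near equality, the part covered exactly once is also at most about its Poisson value. Write $H(y)=-y\ln y$.

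\begin{lemma}[Half-Space Lemma]
\label{lem:half}
Let $W\sim\mathcal N(0,I_d)$, and let $U$ exceed an absolute constant. Take finitely many unit vectors $e_c$ and thresholds $z_c\in[U,10U]$. Let $P_i$ be the probability that exactly $i$ of the events $\ip W{e_c}>z_c$ occur. Put
\[
\lambda(m)=(1+e^{-U^2/4})\sum_c\bar\Phi(z_c-\ip m{e_c}),\qquad\lambda=\lambda(0),\qquad x=\lambda+\ln P_0 .
\]
Then (a) $x\ge0$, and (b) if $x\le1/(2U^2)$, then $P_1\le H(P_0)+O(U^2)(1+\lambda)\,xP_0$.
\end{lemma}

\begin{proof}
Condition a translate of $W$ on a convex set, and let $Z$ be its projection on a unit vector. The density of $Z$ is $\phi$ times a log-concave function~\citep{prekopa}. Hence $Z=T(\xi)$ with $\xi$ standard normal and $T$ nondecreasing and $1$-Lipschitz~\citep{caffarelli}. We claim that
\begin{equation}
\label{eq:odds}
y:=z-\E[Z\mid Z\le z]\ge U-1\quad\Longrightarrow\quad\frac{\Pr[Z>z]}{\Pr[Z\le z]}\le(1+e^{-U^2/4})\,\bar\Phi(y).
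\end{equation}
We may assume $\Pr[Z\le z]=\Phi(a)$ with $a$ finite. Then
$y=\E[T(a)-T(\xi)\mid\xi\le a]\le a+\phi(a)/\Phi(a)$.
This gives $a\ge y-1$, and then $a\ge y-2\phi(y-1)$. The claim follows because $\phi/\bar\Phi\le y+1$ on $(-\infty,y]$.

(a) Fix $|m|\le1$. For a convex set $Q$ with $m$ in its interior let
\[
\Psi_m(Q)=\min_h\E\big[1_Q(W)\,e^{\ip h{W-m}}\big].
\]
The minimum is attained, and the minimizing tilted law, conditioned on $Q$, has mean $m$. Let $Q'=Q\cap\{\ip\cdot{e_c}\le z_c\}$ and let $h$ be the minimizer for $Q'$. Apply \eqref{eq:odds} to the projection on $e_c$ of $\mathcal N(h,I)$ conditioned on $Q$. Here $y=z_c-\ip m{e_c}$, so
\[
\Psi_m(Q)\le\E\big[1_Q\,e^{\ip h{W-m}}\big]\le\Psi_m(Q')\exp\big((1+e^{-U^2/4})\bar\Phi(y)\big).
\]
Start from $\Psi_m(\R^d)=e^{-|m|^2/2}$ and impose the constraints one at a time. For the final polyhedron $Q$,
\begin{equation}
\label{eq:tilt}
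P_0\;\ge\;\Psi_m(Q)\;\ge\;e^{-|m|^2/2-\lambda(m)} .
\end{equation}
Taking $m=0$ proves (a).

(b) Let $b=\E[W\mid W\in Q]$. Gaussian concentration for $T(\xi)$ gives
\[
e^{-\lambda}\le\Psi_0(Q)\le P_0\,\E[e^{-\ip bW}\mid W\in Q]\le P_0\,e^{-|b|^2/2}.
\]
So $|b|^2\le2x\le U^{-2}$. For each $c$, apply \eqref{eq:odds} to $W$ conditioned on all constraints except the $c$-th. Now $y=z_c-\ip b{e_c}$, and summing gives $P_1\le P_0\lambda(b)$. Taylor's formula gives $\lambda(b)+\lambda(-b)\le2\lambda+O(U^2|b|^2\lambda)$. By \eqref{eq:tilt}, $\lambda(-b)\ge-\ln P_0-x$. Since $\lambda=x-\ln P_0$, we get $\lambda(b)\le-\ln P_0+3x+O(U^2\lambda x)$.
\end{proof}

Part (a) is a one-sided relative of the inequality of \citet{sidak}, and we do not claim the centering device as new. Barycenters play the same role in the correlation inequalities of \citet{sw} and \citet{nt}. To our knowledge, related tilts appear in the work of \citet{mulgund} on Gaussian maxima.

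\section{$k$-Means Reduced to Poisson Codebooks}
\label{sec:poisson}

From now on we scale so that $\theta=1$, and we put $R=\ell^3$. We compute the cost of Poisson codebooks (Section~\ref{sec:pcost}), compare an arbitrary codebook with one of them (Section~\ref{sec:lb}), and then use optimality (Sections~\ref{sec:opt} and~\ref{sec:reloc}).

\subsection{The Cost of a Poisson Codebook}
\label{sec:pcost}

Define the normalized block norms of $X$ and the \emph{score} of a center $c$ by
\[
u_j=\frac{t_j|X_j|^2-n}{\sqrt{2n}},\qquad
\zeta_c=\frac12|X-c|^2-\frac12\sum_jt_j|X_j|^2-\frac12\ln(\pi d).
\]
With $\zeta=\min_c\zeta_c$, the cost of a codebook is $d+\ln(\pi d)+2\E\zeta$. We have $|u|\le\ell$ w.o.p. Every codebook below has a center of norm $O(\sqrt n)$. Thus $|\zeta|=O(n+|X|^2)$, and events of negligible probability contribute negligibly to expectations. For a center with $v(c)=v$, set
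\[
\K(u,v,r)=2^{nC}\Pr[\zeta_c\le r\mid u].
\]

\begin{lemma}[Kernel]
\label{lem:kernel}
For $|u|,|v|,|r|\le\ell^4$,
\[
\ln\K(u,v,r)=r-\frac{\ip\one u^2}{2p}-\ln(1-\bar t)+\ln\frac{\phi_\Omega(u-Mv)}{\phi(u)}+\Ot(n^{-1/2}).
\]
The derivatives of the error term in $(u,v,r,t)$ of order at most $3$ are also $\Ot(n^{-1/2})$. The bounds are locally uniform in $t\in(0,1)^p$, with $2^C=\prod_jt_j^{-1/2}$.
\end{lemma}

This is a local central limit computation, given in Appendix~\ref{app:kernel}. For a measure $\nu$ of mass at most $2$ on $\{|v|\le2\ell^2\}$, and a function $f(u,r)$, define
\[
\Lambda_\nu(u,r)=\int\K(u,v,r)\,d\nu(v),\qquad
\I[f]=\E\Big[1_{|u|\le\ell}\int_{-R}^Rf(u,r)\,dr\Big],\qquad
J(\nu)=\I[e^{-\Lambda_\nu}]-R .
\]
By Lemma~\ref{lem:kernel}, the derivatives of $\ln\Lambda_\nu$ of orders $1$ to $3$ are $\Ot(1)$.

The \emph{Poisson codebook} $\Pi_\nu$ consists of the origin and a Poisson process of centers. Their vectors $v(c)$ have intensity $2^{nC}\nu$, and their blocks have independent uniform directions. Given $X$, the number of these centers with score at most $r$ is Poisson with mean $\Lambda_\nu(u,r)$. Let $\zeta^\Pi$ be the smallest score in $\Pi_\nu$.

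Call $\nu$ \emph{central} if $\nu(|v|\le2\ell)\ge n^{-O(1)}$. In that case $\ln\Lambda_\nu=r+O(\ell^2)$ for $|u|\le3\ell$. Hence $|\zeta^\Pi|\le R/2$ w.o.p., and
\begin{equation}
\label{eq:PJ}
\E\zeta^\Pi=J(\nu)+\negl .
\end{equation}

To evaluate $J$, let
\[
q_\nu(u)=\int\phi_\Omega(u-Mv)\,d\nu(v),\qquad q_*=\phi_{\Omega+(I-\Omega)_+},\qquad\varrho=q_\nu/q_* .
\]
Let $\E_\phi$ denote expectation over a standard normal $u$. With $e_\omega$ a unit top eigenvector of $\Omega$, put $w=\frac{\sqrt{(\omega-1)_+}}{\sqrt2\,\omega}M^\top e_\omega$. Integrating in the eigenbasis of $\Omega$ gives
\begin{equation}
\label{eq:dual}
\E_\phi\ln\frac\phi{q_*}=\kappa(\omega),\qquad\E_\phi\frac{\phi_\Omega(u-Mv)}{q_*(u)}=e^{-\ip wv^2}.
\end{equation}

\begin{lemma}[Poisson Cost]
\label{lem:pcost}
Let $J_*(t)=\frac12-\gamma+\Gamma(t)$. For central $\nu$, locally uniformly in $t$,
\begin{equation}
\label{eq:gap}
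J(\nu)=J_*(t)-\E_\phi\ln\varrho+\Ot(n^{-1/2}),\qquad
-\E_\phi\ln\varrho=\E_\phi[\varrho-1-\ln\varrho]+1-\int e^{-\ip wv^2}d\nu .
\end{equation}
An optimal codebook has $\E\zeta\le J(\nu)+\negl$ for every central $\nu$ of mass at most $1$. In particular $\E\zeta\le J_*(t)+\Ot(n^{-1/2})$.
\end{lemma}

\begin{proof}
A variable with tail function $\exp(-ae^r)$ has mean $-\ln a-\gamma$. On $|u|\le\ell$ the density of $u$ is $\phi(u)(1+\Ot(n^{-1/2}))$. Also $|\ln q_\nu(u)|=O(\ell^2+|u|^2)$ for all $u$. So Lemma~\ref{lem:kernel} gives
\[
J(\nu)=\tfrac12-\gamma+\ln(1-\bar t)+\E_\phi\ln(\phi/q_\nu)+\Ot(n^{-1/2}),
\]
and \eqref{eq:gap} follows from \eqref{eq:dual}.

For any fixed $a>0$, the Poisson codebook of $(1-n^{-a})\nu$ has at most $k$ centers w.o.p., because $k$ is exponentially large. This thinning changes $J$ by $O(Rn^{-a})$, so $\E\zeta\le J(\nu)+\negl$. Finally, let $Mv\sim\mathcal N(0,(I-\Omega)_+)$ and let $\nu$ be the law of $v$ restricted to $|v|\le\ell^2$. Then $\varrho=1-\negl$ on $|u|\le\ell$, which gives the last claim.
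\end{proof}

\subsection{A Lower Bound for Every Codebook}
\label{sec:lb}

The event $\zeta_c\le r$ is an ellipsoid, not a half-space. It becomes almost a half-space once we reveal a slightly noisy copy of $X$. Let $L=\ell^6$ and $\tau=L/n$, and write
\[
X=\sqrt{1-\tau}\,X'+\sqrt\tau\,\Sigma^{1/2}W,
\]
with independent $X'\sim\mathcal N(0,\Sigma)$ and $W\sim\mathcal N(0,I_d)$. The pair $(X,X')$ is exchangeable. Let $u'$ be the normalized block norms of $X'$. Let $\Delta$ be $\frac12\sum_js_j|X_j-X_j'|^2$ minus its mean. All scores have the same quadratic part $\frac12\sum_js_j|X_j|^2$, so
\[
\zeta_c-\Delta=m_c+\ip{a_c}W,\qquad a_c=\sqrt\tau\,\Sigma^{1/2}\,\nabla\zeta_c(X'),
\]
where $m_c$ and $a_c$ depend only on $X'$. Call $c$ \emph{typical} if $|v(c)|\le\ell^2$. Call it \emph{regular} if it is typical and $m_c,|a_c|^2\in[L_*/2,2L_*]$, where $L_*=L\sum_js_j/t_j$. Appendix~\ref{app:local} proves the following tail estimates.

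\begin{lemma}[Localization]
\label{lem:local}
(a) Condition on $X'$ with $|u'|\le\ell$, or on $X$ with $|u|\le\ell$. Then $(u-u',\Delta)$ has mean $\Ot(1/n)$, and its norm is at most $L^3/\sqrt n$ except with probability $e^{-L^2}$.

(b) For any codebook of at most $k$ centers, w.o.p.\ $\zeta\ge-R/2$ and every center with $\zeta_c\le2R$ is regular.
\end{lemma}

Given a codebook, let $\nu$ put mass $2^{-nC}$ at $v(c)$ for each typical center, and write $\Lambda=\Lambda_\nu$. For $|r|\le R$, let $N_r$ count the regular centers with $\zeta_c-\Delta\le r$. Conditionally on $X'$, Lemma~\ref{lem:half} applies to $N_r$, with $z_c=(m_c-r)/|a_c|$ and $U=\sqrt{L_*}/3$. Denote its quantities by $P_i(r)$, $\lambda_r$ and $x_r$, and put $p_i(u',r)=\E[P_i(r)\mid u']$.

\begin{lemma}[Poisson Lower Bound]
\label{lem:lb}
For every codebook of at most $k$ centers, $|u'|\le\ell$ and $|r|\le R$,
\begin{equation}
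\label{eq:chain}
p_0(u',r)\;\ge\;\E[e^{-\lambda_r}\mid u']\;\ge\;e^{-\Lambda(u',r)}-\Ot(1/n).
\end{equation}
Moreover $\E\zeta\ge\I[p_0]-R-\negl\ge J(\nu)-\Ot(1/n)$. The same holds if an offset $h(v(c))\in[-1,1]$ is added to the score of each typical center and $\Lambda$ is replaced by $\int\K(u,v,r-h(v))\,d\nu$.
\end{lemma}

\begin{proof}
The first inequality is Lemma~\ref{lem:half}(a). Let $\mathcal G$ be the event $|(u-u',\Delta)|\le L^3/\sqrt n$. Given $X'$, each regular center is counted by $N_r$ with probability at least $e^{-O(L)}$, while $\mathcal G$ fails with probability at most $e^{-L^2}$. Hence $\lambda_r\le(1+\negl)\,\E[N_r1_{\mathcal G}\mid X']$.

Rotating a block of $X$ and of $X'$ together preserves their joint law and fixes $(u,u',\Delta)$. So, given $(u,u',\Delta)$, the blocks of $X$ still have independent uniform directions. Therefore
\[
\E[\lambda_r\mid u']\le(1+\negl)\,\E\big[\Lambda(u,r+\Delta)1_{\mathcal G}\mid u'\big]=\Lambda(u',r)\big(1+\Ot(1/n)\big).
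\]
The last step is Taylor's formula and Lemma~\ref{lem:local}(a). Jensen's inequality and $\Lambda e^{-\Lambda}\le1$ give \eqref{eq:chain}.

By Lemma~\ref{lem:local}(b), w.o.p.\ $\zeta-\Delta\ge-R+\int_{-R}^R1\{N_r=0\}\,dr$. Since $\E\Delta=0$, the bound on $\E\zeta$ follows. Offsets change $m_c$ by at most $1$ and affect none of these steps.
\end{proof}

\subsection{Optimal Codebooks Nearly Attain the Bound}
\label{sec:opt}

From now on the codebook is optimal, and $\nu$, $\Lambda$ and $\varrho$ refer to it.

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
Lemmas~\ref{lem:pcost} and~\ref{lem:lb} give $J(\nu)\le J_*(t)+\Ot(n^{-1/2})$. We first check that $\nu$ is central. Let $\nu^+$ be $\nu$ plus an atom of mass $n^{-2}$ at $0$. It is central and $J(\nu^+)\le J(\nu)\le O(1)$. By \eqref{eq:gap} and Jensen's inequality, $\E_\phi q_{\nu^+}=\int\phi_{I+\Omega}(Mv)\,d\nu^+$ is bounded below by a positive constant. Hence so is $\nu(|v|\le\ell)$.

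Lemma~\ref{lem:pcost} now applies to $\nu$ itself. Its mass is at most $1$, so both $\E_\phi[\varrho-1-\ln\varrho]$ and $1-\int e^{-\ip wv^2}d\nu$ are nonnegative. Therefore both are $\Ot(n^{-1/2})$. We obtain
\begin{gather}
\E\zeta=J(\nu)+\Ot(1/n),\qquad J(\nu)=J_*(t)+\Ot(n^{-1/2}),\label{eq:tight}\\
\E_\phi|\varrho-1|=\Ot(n^{-1/4}),\qquad\int\big(1-e^{-\ip wv^2}\big)d\nu=\Ot(n^{-1/2}).\label{eq:stable}
\end{gather}
Equation \eqref{eq:tight} gives \eqref{eq:cost}. By \eqref{eq:stable}, $q_\nu\to q_*$ in $L_1$ on bounded sets, and hence in $L_1$ because $\int q_\nu\le1$. Dividing the Fourier transforms by that of $\phi_\Omega$ gives the limit law.
\end{proof}

Two more consequences will be needed. The first concerns the second-nearest center.

\begin{lemma}[Poisson Statistics]
\label{lem:stat}
$\I\big[|p_0-e^{-\Lambda}|\big]=\Ot(1/n)$ and $\I[p_1]\le\I[\Lambda e^{-\Lambda}]+\Ot(1/n)$.
\end{lemma}

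\begin{proof}
Lemma~\ref{lem:lb} and \eqref{eq:tight} give $\I[p_0]\le\I[e^{-\Lambda}]+\Ot(1/n)$. With \eqref{eq:chain}, this proves the first claim. It also shows that
\[
\mathcal E(X')=\int_{-R}^R\big(P_0(r)-e^{-\lambda_r}\big)dr\qquad\text{satisfies}\qquad\E[1_{|u'|\le\ell}\,\mathcal E]=\Ot(1/n).
\]

Let $x_*=1/(2U^2)$. By Markov's inequality, $\lambda_{-R+1}<x_*$ w.o.p. Fix such an $X'$. Let $r_0$ be the first $r$ at which $x_r=x_*$ or $P_0(r)=n^{-2}$, and let $r_0=R$ if there is none. Then $r_0\ge-R+1$. For $r\le r_0$ we have $\lambda_r\le2\ell+1$ and $x_rP_0\le2(P_0-e^{-\lambda_r})$. So Lemma~\ref{lem:half}(b) gives
\[
P_1(r)\le H(P_0(r))+\Ot(1)\big(P_0(r)-e^{-\lambda_r}\big)\qquad(r\le r_0).
\]
Suppose $r_0<R$. Since $P_0+P_1$ is nonincreasing, this bound at $r_0$ gives $P_1(r)\le\Ot(1)P_0(r_0)$ for all $r>r_0$. We claim that $P_0(r_0)=\Ot(\mathcal E+n^{-2})$. Only the case $x_{r_0}=x_*$ needs proof. Note that $\frac d{dr}\ln\lambda_r\le\max_c(z_c+1)/|a_c|=O(1)$ and that $P_0$ is nonincreasing. So $x_r\ge x_*/2$ on an interval of length of order $x_*/\ell$ ending at $r_0$. On that interval $P_0(r)-e^{-\lambda_r}\ge x_*P_0(r_0)/4$, which proves the claim.

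Thus $\int P_1\,dr\le\int H(P_0)\,dr+\Ot(\mathcal E+n^{-2})$. Averaging and using the concavity of $H$ gives $\I[p_1]\le\I[H(p_0)]+\Ot(1/n)$. Finally, $|H(y)-H(y')|\le O(\ell)(|y-y'|+n^{-2})$ on $[0,1]$, and $H(e^{-\Lambda})=\Lambda e^{-\Lambda}$.
\end{proof}

The second consequence is that, for each fixed polynomial $g(u,v)$,
\begin{equation}
\label{eq:winner}
\I\Big[e^{-\Lambda}\int g\,\K\,d\nu\Big]=\int\E_\phi\Big[g(u,v)\,\frac{\phi_\Omega(u-Mv)}{q_*(u)}\Big]d\nu+\Ot(n^{-1/4}).
\end{equation}
Indeed, integrate over $r$ using Lemma~\ref{lem:kernel}. Up to $\Ot(n^{-1/2})$, this gives the right side with $q_\nu$ in place of $q_*$ and with $u$ restricted to $|u|\le\ell$. Replacing $q_\nu$ by $q_*$ costs $\Ot(\E_\phi|\varrho-1|)$. So does adding the region $\ell<|u|\le\ell^3$, up to a negligible term. The region $|u|>\ell^3$ is negligible because $\phi/q_*$ is bounded.

\subsection{Relocating Centers}
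\label{sec:reloc}

We now compare the loss from deleting centers with the gain from inserting new ones, as in the micro-macro inequalities of \citet{glp}. Fix $\alpha\in\R^p$. For $|\delta|\le n^{-1/4}$, let $\nu_\delta$ be $\nu$ translated by $\delta\alpha$, and let $\Lambda_\delta=\Lambda_{\nu_\delta}\le2\Lambda$. Put
\[
\psi(\delta)=\I[\Lambda_\delta\,e^{-\Lambda}].
\]

\begin{lemma}[Relocation]
\label{lem:reloc}
(a) If $f(u,r)$ and its derivatives of order at most $2$ are $\Ot(1)$ on $|u|\le2\ell$, $|r|\le R$, then
\[
\E\Big[1_{|u|\le\ell}\int_{-R}^Rf(u,r)\,1\{\zeta>r\}\,dr\Big]=\I[fe^{-\Lambda}]+\Ot(1/n).
\]
Moreover $|\zeta|\le R-1$ w.o.p. \quad(b) $\psi(\delta)\le\psi(0)+\Ot(1/n)$.
\end{lemma}

\begin{proof}
Let $\epsilon=n^{-a}$ with $a\ge2$ fixed, and let $\epsilon'=\epsilon(1-1/n)$. Delete each center independently with probability $\epsilon$, and add the Poisson codebook of $\epsilon'\nu_\delta$. The result has at most $k$ centers w.o.p. Its expected score is therefore at least $\E\zeta-\negl$.

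The new score lies in $[-R/2,R/2]$ w.o.p., since $\epsilon'\nu_\delta$ is central. Let $n_r$ count the old centers with $\zeta_c\le r$. Given $X$, the new score exceeds $r$ with probability at most
\[
\epsilon^{n_r}e^{-\epsilon'\Lambda_\delta}\le1\{\zeta>r\}\,e^{-\epsilon'\Lambda_\delta}+\epsilon\,1\{n_r=1\}+\epsilon^2 .
\]
By Lemma~\ref{lem:local}, w.o.p.\ $n_r=N_{r-\Delta}$ for all $|r|\le R/2$. Integrating over this range gives
\begin{equation}
\label{eq:reloc}
\E(\zeta-R/2)_++\E\Big[1_{|u|\le\ell}\int_{-R/2}^{R/2}1\{\zeta>r\}\big(1-e^{-\epsilon'\Lambda_\delta}\big)dr\Big]\le\epsilon\,\I[p_1]+R\epsilon^2+\negl .
\end{equation}

(a) As $a$ is arbitrary, \eqref{eq:reloc} and Lemma~\ref{lem:local}(b) give $|\zeta|\le R-1$ w.o.p. Let $F(u,z)=\int_{-R}^zf(u,r)\,dr$. After discarding events of negligible probability, the left side of (a) is $\E F(u,\zeta)$ and $\I[fp_0]$ is $\E F(u',\zeta-\Delta)$. Condition on $X$ and apply Taylor's formula with Lemma~\ref{lem:local}(a). The two expectations differ by $\Ot(1/n)$. Now use Lemma~\ref{lem:stat}.

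(b) Take $a=2$ and $f=\Lambda_\delta\,\chi(\Lambda/\ell^2)$, where $\chi$ is a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Then $f$ satisfies the hypothesis of (a), is negligible for $|r|>R/2$, and has $\I[fe^{-\Lambda}]=\psi(\delta)-\negl$. Also $1-e^{-\epsilon'\Lambda_\delta}\ge\epsilon f\,(1-\Ot(1/n))$. Divide \eqref{eq:reloc} by $\epsilon$, and apply (a) on the left and Lemma~\ref{lem:stat} on the right.
\end{proof}

\section{From the Cost to the Profile}
\label{sec:profile}

Let $Y^\Pi$ be the center of $\Pi_\nu$ nearest to $X$, with $\nu$ still taken from the optimal codebook. Poisson centers are not centroids, so we must control the \emph{forces}
\[
F_j=\E\ip{Y^\Pi_j}{Y^\Pi_j-X_j}.
\]
We relate $Y$ to $Y^\Pi$ (Section~\ref{sec:facts}), show that the forces vanish (Section~\ref{sec:forces}), and then vary the spectrum (Section~\ref{sec:vary}).

\subsection{Facts about Nearest Centers}
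\label{sec:facts}

Gaussian integration by parts gives $\sqrt{2n}\,\E[u_j|X-Y|^2]=2\,\E\ip{X_j}{X_j-Y_j}$, and likewise for $Y^\Pi$. Lemma~\ref{lem:reloc}(a) with $f=u_j$ gives $\E[u_j\zeta]=\E[u_j\zeta^\Pi]+\Ot(1/n)$. Hence $\E\ip{X_j}{Y_j}=\E\ip{X_j}{Y_j^\Pi}+\Ot(n^{-1/2})$. The centroid condition says $\E\ip{X_j}{Y_j}=\E|Y_j|^2$. Therefore
\begin{equation}
\label{eq:transfer}
nD_j=\E\ip{X_j}{X_j-Y^\Pi_j}+\Ot(n^{-1/2}),\qquad
F_j=\E|Y_j^\Pi|^2-\E|Y_j|^2+\Ot(n^{-1/2}).
\end{equation}

Next, consider a smooth path, with parameter $\delta$, that either translates $\nu$ or changes $t$ at fixed $\prod_jt_j$ and fixed $\nu$. It rescales $X_j$ by $1+\xi_j\delta+O(\delta^2)$ and block $j$ of every Poisson center by $1+\eta_j\delta+O(\delta^2)$, for some numbers $\xi_j,\eta_j$. Along the path $J''=\Ot(1)$, and
\begin{equation}
\label{eq:deriv}
J'(0)=\sum_j\Big(\xi_j\,\E\ip{X_j}{X_j-Y_j^\Pi}+\eta_jF_j\Big)+O(n^{-2}).
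\end{equation}
To see this, keep the assignment of points to centers fixed. This bounds the increase of $\E\zeta^\Pi$ by $\delta$ times the sum, plus $O(n\delta^2)$. Compare with \eqref{eq:PJ} at $\delta=\pm n^{-3}$.

\subsection{The Forces Vanish}
\label{sec:forces}

An inequality with error $\Ot(1/n)$ controls a first derivative only to $\Ot(n^{-1/2})$, which would give $F_j=\Ot(1)$. We do better by choosing perturbations whose second derivative is small. Directions orthogonal to $w$ are handled by relocation. The direction $w$, which is present only when $\omega>1$, is handled by offsets.

\begin{lemma}[Vanishing Forces]
\label{lem:force}
$F_j=\Ot(n^{-1/8})$ for every $j$.
\end{lemma}

\begin{proof}
\emph{Directions $\alpha\perp w$.} By Lemma~\ref{lem:kernel}, $\psi'''=\Ot(1)$. The same lemma gives $\partial_\alpha^2\K=(g+\Ot(n^{-1/2}))\K$, where $\partial_\alpha$ acts on $v$ and $g$ is the polynomial $\partial^2_\alpha\phi_\Omega(u-Mv)/\phi_\Omega(u-Mv)$. By \eqref{eq:winner} and \eqref{eq:dual},
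\[
\psi''(0)=\int\partial_\alpha^2\,e^{-\ip wv^2}d\nu+\Ot(n^{-1/4})=\Ot(n^{-1/4}).
\]
Lemma~\ref{lem:reloc}(b) at $\pm\delta$, with $\delta=n^{-3/8}$, now gives
\begin{equation}
\label{eq:balance}
|\psi'(0)|\le\Ot\Big(\frac1{n\delta}+n^{-1/4}\delta+\delta^2\Big)=\Ot(n^{-5/8}).
\end{equation}
We have $\psi'(0)=-\frac d{d\delta}J(\nu_\delta)|_{\delta=0}$. This path has $\xi_j=0$ and $\eta_j=\alpha_j/\sqrt{2n}$. So \eqref{eq:deriv} yields
\begin{equation}
\label{eq:tan}
\ip\alpha F=\Ot(n^{-1/8})\qquad\text{for every fixed }\alpha\perp w.
\end{equation}
If $w=0$ we are done.

\emph{The direction $w$.} Put $\tilde w_j=w_jt_j/s_j$ and
\[
h(c)=\sum_j\frac{\tilde w_j|c_j|^2-nw_j}{\sqrt{2n}} .
\]
This is a function of $v(c)$, equal to $\ip w{v(c)}+\Ot(n^{-1/2})$ on typical centers. Add the offset $\delta h$ to the scores of the typical centers, and let
\[
J_\delta=\I\Big[\exp\Big(-\int\K(u,v,r-\delta h)\,d\nu\Big)\Big]-R .
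\]
The center $Y$ is typical w.o.p., by Lemmas~\ref{lem:local}(b) and~\ref{lem:reloc}(a). The new minimum score is at most the new score of $Y$. Lemma~\ref{lem:lb} with offsets and \eqref{eq:tight} therefore give
\begin{equation}
\label{eq:offset}
\delta\,\E h(Y)\ge J_\delta-J_0-\Ot(1/n).
\end{equation}

Given $u$, the vector $v(Y^\Pi)$ and the score $\zeta^\Pi\in[-R,R]$ have joint law $e^{-\Lambda}\,\partial_r\K\,d\nu\,dr$. Hence $J_0'=\E h(Y^\Pi)+\negl$. Also $J_\delta'''=\Ot(1)$. For the second derivative, use Cauchy-Schwarz, discard the negligible region $\Lambda>\ell^2$, and apply \eqref{eq:winner}:
\[
|J_0''|\le\Ot(1)\,\I\Big[(1+\Lambda)e^{-\Lambda}\int h^2\K\,d\nu\Big]\le\Ot(1)\int\ip wv^2e^{-\ip wv^2}d\nu+\Ot(n^{-1/4}).
\]
This is $\Ot(n^{-1/4})$ by \eqref{eq:stable} and $ye^{-y}\le1-e^{-y}$. Using \eqref{eq:offset} at $\delta=\pm n^{-3/8}$, as in \eqref{eq:balance}, gives $\E h(Y)-\E h(Y^\Pi)=\Ot(n^{-5/8})$. By \eqref{eq:transfer}, this says $\ip{\tilde w}F=\Ot(n^{-1/8})$. Since $\ip{\tilde w}w>0$, the vector $\tilde w$ and the hyperplane $w^\perp$ span $\R^p$. Together with \eqref{eq:tan}, this proves the lemma.
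\end{proof}

\subsection{Varying the Spectrum}
\label{sec:vary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $y\in\R^p$ with $\sum_jy_j=0$. Let $t_j(\delta)=t_je^{-\delta y_j}$, keep $\nu$ fixed, and write $J(\delta)$ for the resulting value. The budget and the water level do not change. By \eqref{eq:gap},
\[
J(\delta)\ge J_*(t(\delta))-\Ot(n^{-1/2}),
\]
and by \eqref{eq:tight} the reverse inequality holds at $\delta=0$ with the same error. Recall that $J''=\Ot(1)$ and that $\Gamma$ has a locally Lipschitz gradient. Taking $\delta=\pm n^{-1/4}$ gives
\[
J'(0)=\sum_jy_jA_j+\Ot(n^{-1/4}).
\]
On this path $\xi_j=y_j/2$ and $\eta_j=y_j/(2s_j)$. So \eqref{eq:deriv}, \eqref{eq:transfer} and Lemma~\ref{lem:force} give
\[
J'(0)=\frac n2\sum_jy_jD_j+\Ot(n^{-1/8}).
\]
Take $y$ to be the $j$-th unit vector minus $\one/p$. Then $D_j-e^2=\frac2n(A_j-\bar A)+\Ot(n^{-9/8})$. Undoing the scaling restores the factor $\theta$.
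\end{proof}

\section{Summary and Conclusion}

We computed how optimal Gaussian $k$-means divides its error among coordinates (Theorem~\ref{thm:main}). The inversion seen by \citet{lpi} is a property of globally optimal codebooks. When every coordinate receives at least $\frac12\log_23$ bits, its leading term is linear in the inverse variance. At lower rates the centers can collapse onto an ellipsoid, and the inversion can fail (Theorem~\ref{thm:inv}).

The results are asymptotic. They concern a fixed list of variances, each repeated $n$ times, and the distortions are averaged over the repetitions. They give no numerical guarantee at $k=256$. Coordinates at or below the water level, and spectra with $d$ distinct variances, are not covered. The formula for $\Gamma$ makes sense for the latter, and we expect it to remain valid there.

\appendix

\section{The Kernel}
\label{app:kernel}

Both appendices use the standard change of measure to Shannon's test channel. Since $2^{nC}=\prod_jt_j^{-n/2}$, for every center $c$,
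\begin{equation}
\label{eq:com}
2^{nC}\phi_\Sigma(x)=\sqrt{\pi d}\;e^{\zeta_c(x)}\,\phi(x-c).
\end{equation}
Below, $Z\sim\mathcal N(0,I_d)$, and $c_0$ denotes a positive constant.

\paragraph{Proof of Lemma~\ref{lem:kernel}.}
Draw $c_j\sim\mathcal N(0,(s_j/t_j)I_n)$ independently, and let $X=c+Z$. Then $X\sim\mathcal N(0,\Sigma)$. Let $f$ denote densities under this joint law. By \eqref{eq:com},
\begin{equation}
\label{eq:Kint}
\K(u,v,r)=\frac{\sqrt{\pi d}}{f(u)}\int_{-\infty}^re^{\zeta}f(u,\zeta\mid v)\,d\zeta ,
\end{equation}
where $\zeta$ stands for $\zeta_c$. Put $z_j=(|Z_j|^2-n)/\sqrt{2n}$. By the definition of the score,
\begin{equation}
\label{eq:zsum}
\ip\one z=\ip\one u+\sqrt{2/n}\,\big(\zeta+\tfrac12\ln(\pi d)\big).
\end{equation}

The triples $(u_j,v_j,z_j)$ are independent across $j$. Let $G$ be $1/n$ times the Gram matrix of $\sqrt{t_j/s_j}\,c_j$ and $Z_j$. It has the Wishart density, proportional to $(\det G)^{(n-3)/2}e^{-n\,\mathrm{Tr}\,G/2}$, and
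\[
(u_j,v_j,z_j)=\sqrt{n/2}\,\big(s_jG_{11}+2\sqrt{s_jt_j}\,G_{12}+t_jG_{22}-1,\;\ln G_{11},\;G_{22}-1\big).
\]
Expand the log-density at $G=I$. On any box of polylogarithmic size, the density of the triple is a centered Gaussian density times $\exp(\Ot(n^{-1/2}))$. The Taylor remainder is a smooth function of the triple and $t_j$, and its derivatives of order at most $3$ obey the same bound. The Gaussian has unit variances and
\[
\mathrm{Cov}(u_j,v_j)=s_j,\qquad\mathrm{Cov}(u_j,z_j)=t_j,\qquad\mathrm{Cov}(v_j,z_j)=0 .
\]
The marginal densities $f(u)$ and $f(v)$ have expansions of the same kind.

Write \eqref{eq:Kint} as an integral over $\zeta$ and $z_1,\dots,z_{p-1}$, with $z_p$ determined by \eqref{eq:zsum}. Restrict it to $r-\zeta\le\ell^{10}$ and $|z_j|\le\ell^{10}$ for $j<p$. By the factor $e^\zeta$ and the tails of the Wishart density, the omitted part and its derivatives are at most $n^{O(1)}e^{-c_0\ell^{10}}$. The retained part is at least $e^{-O(\ell^8)}$. We may therefore compute with the Gaussian densities.

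In the Gaussian model, $\ip\one z\sim\mathcal N(0,p)$ is independent of $v$. Given both, $u\sim\mathcal N(Sv+t\ip\one z/p,\,V)$. By \eqref{eq:zsum}, $\ip\one z=\ip\one u+\Ot(n^{-1/2})$, and the Jacobian from $\ip\one z$ to $\zeta$ is $\sqrt{2/n}$. Hence
\[
f(u,\zeta\mid v)=\frac{e^{-\ip\one u^2/(2p)}}{\sqrt{\pi d}}\;\phi_V(Bu-Sv)\;e^{\Ot(n^{-1/2})}.
\]
Insert this in \eqref{eq:Kint} and use $\phi_V(Bu-Sv)=\phi_\Omega(u-Mv)/\det B$. Differentiation under the integral gives the bounds on the derivatives. \qed

\section{Localization Estimates}
\label{app:local}

\paragraph{Proof of Lemma~\ref{lem:local}(a).}
By exchangeability it suffices to condition on $X'$. Let $\tau'=1-\sqrt{1-\tau}\le\tau$. Put $T_j=\sqrt{t_j}\ip{X'_j}{W_j}$ and $T_j'=|W_j|^2-n$. Then
\[
u_j-u_j'=-\tau u'_j+\frac{2\sqrt{\tau(1-\tau)}\,T_j+\tau T_j'}{\sqrt{2n}},\qquad
\Delta=\sum_j\frac{s_j}{2t_j}\Big(\tau'^2\sqrt{2n}\,u_j'-2\tau'\sqrt\tau\,T_j+\tau T_j'\Big).
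\]
The variables $T_j$ and $T'_j$ are centered. They exceed $L^{3/2}\sqrt n$ in absolute value with probability at most $e^{-c_0L^3}$. Both claims follow. \qed

\paragraph{Proof of Lemma~\ref{lem:local}(b).}
Let $\mathcal B_c$ be any events. By \eqref{eq:com} and a union bound over at most $2^{nC}$ centers,
\begin{equation}
\label{eq:union}
\Pr[\exists c:\ \zeta_c\le r\text{ and }\mathcal B_c]\le\sqrt{\pi d}\;e^r\max_c\Pr\nolimits_{X=c+Z}[\mathcal B_c].
\end{equation}
On the right, $X'$ keeps its conditional law given $X$. Taking $r=-R/2$ shows that $\zeta\ge-R/2$ w.o.p. For $r=2R$, any events of probability at most $e^{-c_0\ell^4}$ on the right are excluded w.o.p.

If $c$ is not typical, then $\sqrt{|c_j|^2+n}$ differs from $\sqrt{n/t_j}$ by at least $c_0\ell^2$ for some $j$. By concentration of $|c_j+Z_j|$, the event $|u|\le\ell$ has probability at most $e^{-c_0\ell^4}$ under $X=c+Z$. So w.o.p.\ every center with $\zeta_c\le2R$ is typical.

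Now let $c$ be typical and $X=c+Z$. With an independent standard normal $W'$, write
\[
X'=\sqrt{1-\tau}\,X+\sqrt\tau\,\Sigma^{1/2}W',\qquad W=\sqrt\tau\,\Sigma^{-1/2}X-\sqrt{1-\tau}\,W' .
\]
The gradient $g=\nabla\zeta_c(X)$ has blocks $g_j=s_jZ_j-t_jc_j$. Except with probability $e^{-c_0\ell^4}$, each of
\[
|g_j|^2-ns_j,\quad\ip{g_j}{X_j},\quad|X_j|^2-n/t_j,\quad|W_j'|^2-n,\quad\ip{g_j}{W_j'},\quad\ip{X_j}{W'_j}
\]
is $O(\ell^2\sqrt n)$. The gradient $g'=\nabla\zeta_c(X')$ has blocks $g_j-\tau's_jX_j+s_j\sqrt{\tau/t_j}\,W_j'$. Substituting,
\begin{align*}
|a_c|^2&=\tau\sum_j|g'_j|^2/t_j=(1+o(1))L_*,\\
-\ip{a_c}W&=-\tau\ip{g'}X+\sqrt{\tau(1-\tau)}\,\ip{g'}{\Sigma^{1/2}W'}=L_*+O(\ell^2\sqrt L).
\end{align*}
By \eqref{eq:union}, w.o.p.\ these estimates hold for every typical center with $\zeta_c\le2R$. For these centers $|\zeta_c|\le2R=o(L)$, and $|\Delta|\le1$ w.o.p. Hence $m_c=\zeta_c-\Delta-\ip{a_c}W=(1+o(1))L_*$, so $c$ is regular. \qed

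\end{document}
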